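# Multiplier-Free Residuals for the Generalized Linear Complementarity Problem over a Real Polyhedral Cone, of Length Polynomial in Dimension and Log-Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract** We eliminate the multipliers from the generalized linear complementarity problem (GLCP) over an arbitrary polyhedral cone with real data. For a cone in $\mathbb R^m$ with $s$ constraints and Hoffman-type condition number $\kappa$, we deterministically construct a branch-free program that uses only linear combinations and maxima. At every real point it returns each component of the natural residual with relative error at most $\varepsilon$, so its zeros are exactly the solutions. Its length is polynomial in $m$, $s$, $\log\kappa$ and $\log(1/\varepsilon)$. For solvable monotone problems we deduce a global error bound without rank, interior-point or non-degeneracy assumptions. For these problems a second program determines the distance to the solution set within a factor $1\pm\varepsilon$ on the whole space. Its coefficients use one solution, and its length also depends polynomially on the number of variables and on the logarithm of a Hoffman constant of the solution set.

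**Keywords** GLCP · Elimination of multipliers · Global error bound · Hoffman constant · ReLU network

## 1 Introduction

The generalized complementarity problem over a polyhedral cone was introduced by Andreani et al. [1]. It involves a cone given by inequalities and its dual cone, which is given by generators. Its usual reformulations therefore contain multipliers [1, 2]. An error bound, however, should estimate the distance from a point $x$ to the solution set by an expression in $x$ alone.

For the linear problem (GLCP), Sun, Wang and Qi [3] removed the multipliers when all constraints of the cone are linearly independent. Sun and Wang [4] sought to weaken this assumption and to obtain a global error bound from a residual made of linear maps and minima. Their linear elimination fails under the weaker assumption, and their global bound needs an additional term; see Example 3.1. The underlying question remains: does a general polyhedral cone admit a short multiplier-free residual made of linear maps and minima? The natural residual is piecewise linear and multiplier-free, but it is defined by a quadratic program and can have exponentially many pieces.

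We give a positive answer for all real cones, with "short" meaning polynomial in the dimensions and in the logarithm of a Hoffman-type condition number. The central result, Theorem 3.1, concerns a positive definite complementarity problem over the cone. It gives a branch-free program for the difference between an arbitrary input number and a fixed linear function of the solution, with a prescribed *relative* error. The length depends polynomially on the dimensions and on the logarithms of the accuracy and of the condition numbers of the cone and the matrix. Signs and zeros are reproduced exactly on all real inputs. Theorems 3.2 and 3.3 apply this to the GLCP.

Such programs are ReLU networks. Hertrich and Sering [5] constructed networks of polynomial size for spanning trees and maximum flows. The closest results known to us are in the preprint [6] and the work discussed there. They turn Boolean algorithms into exact programs for piecewise linear functions whose pieces have *integer* coefficients of polynomial bit length. These results do not cover the present problem. The pieces of a projection onto a real cone are generally irrational, and rounding the cone changes the solution set. Even for rational cones, the common denominator of the pieces can have exponential length; see Example 3.2. Our bounds involve no bit length of the data. This parallels the step in linear programming from Tardos [7] to Vavasis and Ye [8].

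Several ingredients are borrowed. Fixing variables by means of approximate solutions goes back to [7]; see [9] for quadratic programs and [10] for real matrices. Boolean computations inside networks appear in [5, 6], and medians of shifted copies are used in [11]. We combine these devices with an exact division-free reduction that follows a single chain of index sets determined by the input. The reduction handles real data, and the shortness of the chain makes the construction deterministic.

## 2 Preliminaries

Let $F(x)=Mx+p$ and $G(x)=Nx+q$, where $M,N\in\mathbb R^{m\times n}$ and $p,q\in\mathbb R^m$. For a polyhedral cone $\mathcal K\subseteq\mathbb R^m$ with dual cone $\mathcal K^\circ$, the GLCP asks for $x$ with
$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0. \tag{1}$$
Its solution set is $X^*$. In the description of $\mathcal K$ we write each equation as two inequalities, delete zero rows and normalize the others. Leaving aside the trivial case $\mathcal K=\mathbb R^m$, we get
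$$\mathcal K=\{v\mid Av\ge0\},\qquad \mathcal K^\circ=\{A^\top\lambda\mid\lambda\ge0\},$$
where $A$ has $s\ge1$ unit rows $a_i^\top$. Let $\kappa(A)\ge1$ be the least number such that
$$\|\lambda\|\le\kappa(A)\|A^\top\lambda\|$$
whenever the rows indexed by the support of $\lambda$ are linearly independent. It is finite for every $A$.

A *program* is a finite list of instructions. Each instruction forms $c_1t_1+c_2t_2$ or $\max\{t_1,t_2\}$, where $t_1,t_2$ are inputs or earlier results and $c_1,c_2$ are fixed real constants. Its *length* is the number of instructions. There are no tests, no divisions and no products of variables. Affine terms are obtained by supplying $1$ as an input.

The construction uses the following data.

**Assumption 2.1** We are given $H\in\mathbb R^{m\times m}$, $\ell\in\mathbb R^m$ with $\|\ell\|\le1$, and integers $\nu,\kappa\ge1$ and $1/\varepsilon\ge2$ such that

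- (A1) $\|H\|\le1$ and $x^\top Hx\ge\|x\|^2/\nu$ for all $x$;
- (A2) $\kappa\ge\kappa(A)$.

The matrix $H$ need not be symmetric. Put $L=m+s+\lceil\log_2(\kappa\nu/\varepsilon)\rceil$. Unless other arguments are named, *polynomial* means bounded by a universal polynomial in $L$.

For a closed convex cone $C$ and $z\in\mathbb R^m$, let $v_C(z)$ be the unique solution of
$$v\in C,\qquad Hv-z\in C^\circ,\qquad v^\top(Hv-z)=0. \tag{2}$$
The map $v_C$ is positively homogeneous and Lipschitz with constant $\nu$; see [12]. For $H=\mathrm{Id}$ it is the projection $\Pi_C$. The *natural residual* is
$$R(v,u)=v-\Pi_{\mathcal K}(v-u),$$
and (1) is equivalent to $R(F(x),G(x))=0$.

Finally, $\|\cdot\|$ is the Euclidean or spectral norm, $x_+=\max\{x,0\}$, $x_-=\min\{x,0\}$, and $e_i$ is a coordinate vector. For an index set $J$, let $A_J$ be the corresponding row submatrix and $Q_J$ the orthogonal projector onto $\ker A_J$. The linear map $S_J=v_{\ker A_J}$ is characterized by
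$$S_Jz\in\ker A_J,\qquad Q_J(z-HS_Jz)=0.$$
With disjoint sets $D,E\subseteq\{1,\dots,s\}$ we always associate
$$I=\{1,\dots,s\}\setminus D,\qquad U=I\setminus E,\qquad C=\{x\mid A_Ex=0,\ A_Ux\ge0\}. \tag{3}$$
Thus the constraints in $D$ are dropped, those in $E$ become equations, and those in $U$ are undecided.

## 3 Main Result

Assumption 2.1 is in force up to Theorem 3.1. We begin with a standard form of Hoffman's estimate [13].

**Lemma 3.1** *For every $d\in\mathbb R^s$ there is $d'$ such that $A^\top d'=A^\top d$, $\|d'\|\le\kappa\|A^\top d\|$, and each $d'_i$ lies between $0$ and $d_i$. Moreover, every cone (3) satisfies*
$$\operatorname{dist}(x,C)\le\kappa\,\|(A_Ex,(A_Ux)_-)\|. \tag{4}$$

*Proof* Consider the vectors $\lambda$ with $A^\top\lambda=A^\top d$ whose nonzero entries have the signs of the corresponding entries of $d$. They form a pointed polyhedron. Write $d=d'+d''$, where $d'$ is a convex combination of vertices and $d''$ is a recession direction. Both vectors conform to the signs of $d$, so $d_i'$ lies between $0$ and $d_i$. Each vertex is supported on independent rows, which gives the norm bound.

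For (4), let $g=\Pi_Cx-x$. Then $g\in C^\circ$ and $g^\top\Pi_Cx=0$. By the first part, $g=A^\top\lambda$ with $\lambda_D=0$, $\lambda_U\ge0$ and $\|\lambda\|\le\kappa\|g\|$. Hence
$$\|g\|^2=-\lambda^\top Ax\le\kappa\|g\|\,\|(A_Ex,(A_Ux)_-)\|.\qquad\square$$

Our target is the function
$$f(c,z)=c-\ell^\top v_{\mathcal K}(z),\qquad(c,z)\in\mathbb R\times\mathbb R^m .$$
Fix $(c,z)$ and write $v=v_{\mathcal K}(z)$, $u=Hv-z$ and $w=Av$. The multipliers need not be unique, so we use their largest values:
$$\Lambda=\{\lambda\ge0\mid A^\top\lambda=u\},\qquad\mu_i=\sup_{\lambda\in\Lambda}\lambda_i\in[0,\infty].$$
Since $\lambda^\top w=0$ on $\Lambda$, no index has both $w_i>0$ and $\mu_i>0$. For $\tau\in[0,\infty]$, set
$$D(\tau)=\{i\mid w_i>\tau\},\qquad E(\tau)=\{i\mid\mu_i>\tau\}.$$
We call these pairs *admissible*. They form a chain of disjoint pairs containing $(\emptyset,\emptyset)$, so **there are at most $s+1$ admissible pairs**. The *reduced data* of an admissible pair $(D,E)$ are
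$$\gamma=c-\ell^\top S_Iz,\qquad y=Q_E(z-HS_Iz). \tag{5}$$

**Lemma 3.2** *Let $(D,E)=(D(\tau),E(\tau))$, and put $v'=v_C(y)$ and $u'=Hv'-y$.*

1. *We have $A_Iv'=w_I$ and $|f(c,z)-\gamma|\le\nu\|y\|$.*
2. *We have $\|y\|\le s\kappa\nu\max_{i\in U}(w_i+\mu_i)\le s\kappa\nu\tau$, where an empty maximum is $0$.*
3. *Let $i\in U$, let $t$ be a real number with $0<t\le\tau/(s\kappa)$, and put $\rho=\operatorname{dist}(u'-ta_i,C^\circ)$. Then $\rho\le(t-\mu_i)_+$ and $\mu_i\ge t-\kappa\rho$.*
4. *If $(D',E')\supseteq(D,E)$ is admissible and $I'$ is the complement of $D'$, then its reduced data are*
$$\big(\gamma-\ell^\top S_{I'}y,\ \ Q_{E'}(y-HS_{I'}y)\big). \tag{6}$$

*Proof* (1) Put $\bar z=z-HS_Iz$ and $\bar v=v-S_Iz$. Then $H\bar v-\bar z=u$ and $A_I\bar v=w_I$. As $w_E=0$, we have $\bar v\in C$. Each $\lambda\in\Lambda$ vanishes on $D$, so $u\in C^\circ$ and $\bar v^\top u=\lambda_I^\top w_I=0$. Furthermore,
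$$H\bar v-y=u+(\bar z-Q_E\bar z)\in u+\operatorname{range}A_E^\top. \tag{7}$$
Thus $H\bar v-y$ belongs to $C^\circ$ and is orthogonal to $\bar v$. Hence $v'=\bar v$. Finally, $f-\gamma=-\ell^\top v'$ and $\|v'\|\le\nu\|y\|$.

(2) Since $Q_I\bar z=Q_Iu=0$, we have $Q_IHv'=0$. Applying (4) to $\ker A_I$ gives
$$\|v'\|^2/\nu\le(v'-Q_Iv')^\top Hv'\le\kappa\|w_U\|\,\|v'\|.$$
For any $\lambda\in\Lambda$ we have $y=Q_EHv'-Q_EA_U^\top\lambda_U$. Therefore $\|y\|\le\kappa\nu\|w_U\|+\sum_{i\in U}\mu_i$, which implies the assertion.

(3) By (7), $\rho=\operatorname{dist}(u-ta_i,C^\circ)$. For each $\lambda\in\Lambda$, the point $u-\min\{t,\lambda_i\}a_i$ belongs to $C^\circ$. This proves $\rho\le(t-\mu_i)_+$.

For the other inequality, choose $\lambda^0\in\Lambda$ with $\lambda_j^0>\tau/s$ for all $j\in E$. If $E\ne\emptyset$, such a vector is obtained by averaging one multiplier for each $j\in E$. By the definition of $\rho$, there is $\lambda^1$ with
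$$\lambda^1_D=0,\qquad\lambda^1_U\ge0,\qquad\lambda_i^1\ge t,\qquad\|u-A^\top\lambda^1\|=\rho.$$
Apply Lemma 3.1 to $\lambda^0-\lambda^1$ and add the resulting vector to $\lambda^1$. We obtain $\lambda^2$, lying coordinatewise between $\lambda^0$ and $\lambda^1$, with $A^\top\lambda^2=u$ and $\lambda_i^2\ge t-\kappa\rho$. It is nonnegative outside $E$.

If $\lambda^0_i\ge t-\kappa\rho$, we are done. Otherwise, move $\lambda^2$ along the segment towards $\lambda^0$ until $\lambda_i^2=t-\kappa\rho$, and put $\delta=\lambda^2_i-\lambda_i^0\in(0,t]$. Lemma 3.1, applied to $\lambda^2-\lambda^0-\delta e_i$, gives $d'$ with
$$d_i'=0,\qquad A^\top d'=-\delta a_i,\qquad\|d'\|\le\kappa t\le\tau/s.$$
The vector $\lambda^0+\delta e_i+d'$ lies coordinatewise between $\lambda^0$ and $\lambda^2$, so it is nonnegative outside $E$. It is positive on $E$ by the norm bound. It therefore belongs to $\Lambda$, and its $i$th entry is $t-\kappa\rho$.

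(4) We have $\ker A_I\subseteq\ker A_{I'}\subseteq\ker A_{E'}\subseteq\ker A_E$. Consequently,
$$S_{I'}HS_I=S_I,\qquad S_{I'}Q_E=S_{I'},\qquad Q_{E'}Q_E=Q_{E'}.$$
Thus $S_{I'}y=S_{I'}z-S_Iz$, and substitution in (6) gives (5) for $(D',E')$. $\square$

The next two lemmas show that polynomially many digits suffice to advance along the chain of admissible pairs.

**Lemma 3.3** *Let $C$ be a cone (3), let $x$ be rational with $\|x\|\le X$, where $X\ge1$, and let $0<\delta<1$. Rational vectors within $\delta$ of $v_C(x)$ and $\Pi_C(x)$ can be computed from rational approximations of $A$ and $H$. The required number of digits and the running time are polynomial in $L$, $\log(X/\delta)$ and the bit length of $x$.*

*Proof* We may take $X$ to be an integer. Let $\tilde H$ and the rows of $\tilde A$ have errors of norm at most a rational number $\zeta\le1/(2\nu)$. The polyhedron
$$\tilde C=\{\xi\mid|\tilde A_E\xi|\le\zeta\nu X,\ \ \tilde A_U\xi\ge-\zeta\nu X\}$$
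contains $0$ and $\bar\xi=v_C(x)$, because $\|\bar\xi\|\le\nu X$. Let $\tilde\xi$ solve the variational inequality for $\xi\mapsto\tilde H\xi-x$ on $\tilde C$. Its optimality system is a solvable monotone linear complementarity problem with rational data. This is a convex quadratic program, so it can be solved exactly in polynomial time [14].

Testing the variational inequality with $0$ gives $\|\tilde\xi\|\le2\nu X$. Thus $\tilde\xi$ violates each constraint of $C$ by at most $3\zeta\nu X$. By (4), some $\hat\xi\in C$ satisfies $\|\tilde\xi-\hat\xi\|\le3s\kappa\zeta\nu X$. From
$$(H\bar\xi-x)^\top(\hat\xi-\bar\xi)\ge0,\qquad(\tilde H\tilde\xi-x)^\top(\bar\xi-\tilde\xi)\ge0$$
we obtain
$$\|\tilde\xi-\bar\xi\|^2/\nu\le\zeta\|\tilde\xi\|\|\tilde\xi-\bar\xi\|+\|H\bar\xi-x\|\|\tilde\xi-\hat\xi\|\le12s\kappa\nu^2X^2\zeta .$$
It suffices to take $\zeta\le\delta^2/(12s\kappa\nu^3X^2)$. The projection is the case $H=\mathrm{Id}$. $\square$

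**Lemma 3.4** *There are a polynomially bounded integer $b$ and a deterministic polynomial-time algorithm, using polynomially many digits of $A$ and $H$, with the following property. Suppose that it receives an admissible pair $(D,E)$ with $(\gamma,y)\ne0$, and a vector $\tilde y\in2^{-b}\mathbb Z^m$ with*
$$\big\|\tilde y-y/\|(\gamma,y)\|_\infty\big\|_\infty\le2^{-b}.$$
*Then it returns an admissible pair $(D',E')\supseteq(D,E)$. If the pair is unchanged, then*
$$\nu\|y\|\le\varepsilon|\gamma|/4. \tag{8}$$

*Proof* Positive scaling of $(c,z)$ preserves the family of admissible pairs, so assume $\|(\gamma,y)\|_\infty=1$. Put $\alpha=\varepsilon/(12\nu)$ and require $\sqrt m\,2^{-b}\le\alpha$. If $\|\tilde y\|\le2\alpha$, return $(D,E)$. In this case $\|y\|\le3\alpha<1$, so $|\gamma|=1$ and (8) holds.

Otherwise $\|y\|\ge\alpha$. Let $\tau$ define the pair $(D,E)$. Lemma 3.2(2) gives
$$\tau\ge\max_{i\in U}(w_i+\mu_i)\ge\frac{\alpha}{s\kappa\nu}. \tag{9}$$
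Set $h=\alpha/((s+3)s^2\kappa^2\nu)$ and $t_k=kh$ for $0\le k\le s+2$. Then $t_k<\tau/(s\kappa)$. For $i\in U$ and $k\ge1$, consider
$$w_i=a_i^\top v_C(y),\qquad\rho_{ik}=\operatorname{dist}(u'-t_ka_i,C^\circ)=\|\Pi_C(t_ka_i-Hv_C(y)+y)\|.$$
By Lemma 3.3 and Lipschitz continuity, a polynomially bounded $b$ allows us to compute $\tilde w_i$ with error less than $h/2$ and $\tilde\rho_{ik}$ with error less than $h/(2\kappa)$. Define
$$D_k=D\cup\{i\in U\mid\tilde w_i>t_k-h/2\},\qquad E_k=E\cup\{i\in U\mid\tilde\rho_{ik}<h/(2\kappa)\}.$$
These error bounds and Lemma 3.2(3) yield
$$D(t_k)\subseteq D_k\subseteq D(t_{k-1}),\qquad E(t_k)\subseteq E_k\subseteq E(t_{k-1}). \tag{10}$$
Thus $(D_k,E_k)$, $1\le k\le s+2$, is a decreasing chain of disjoint pairs, and two consecutive members coincide. Return $(D_k,E_k)$ for the first $k$ with $(D_k,E_k)=(D_{k+1},E_{k+1})$. By (10), this is exactly $(D(t_k),E(t_k))$. It is strictly larger than $(D,E)$ by (9), since $t_k<\alpha/(s\kappa\nu)$. $\square$

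We now translate these steps into programs. A bit $\beta$ is *stored at level $\sigma\ge0$* if the program has the numbers $\sigma$ and $\beta\sigma$. We use three operations.

**(P1) Boolean computation.** At level $\sigma$, the Boolean operations are $\min$, $\max$ and $t\mapsto\sigma-t$. A deterministic polynomial-time algorithm can be converted in polynomial time into a Boolean circuit. It can therefore be run on stored bits by a program of polynomial length.

**(P2) Multiplication by a bit.** If $\Gamma$ is a constant and $|t|\le\Gamma\sigma$, then
$$\beta t=\max\{-\Gamma\beta\sigma,\min\{t,\Gamma\beta\sigma\}\}.$$
Hence $t$ can be multiplied exactly by one of two constants selected by a stored bit, or by a dyadic number whose digits are stored. Taking $t=\sigma'$ moves a bit to any available level $\sigma'\in[0,\Gamma\sigma]$.

**(P3) Reading digits.** Fix integers $\Theta\ge2$ and $\theta\in\{0,\dots,\Theta-1\}$; we call $\theta$ the *shift*. For $|t|\le\sigma$ and $\sigma>0$, put $\xi=\Theta2^b(t/\sigma+1)+\theta$. Start with $\zeta=\sigma\xi$, which is linear in $(t,\sigma)$. For $k=b+1,\dots,0$, compute
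$$\pi_k=\min\{\sigma,\max\{0,\zeta-\Theta2^k\sigma\}\},\qquad\zeta\leftarrow\zeta-\Theta2^k\pi_k.$$
Suppose that $\Theta$ does not divide $\lfloor\xi\rfloor$. By induction, $\zeta/\sigma-\Theta2^k$ is congruent to $\xi$ modulo $\Theta$, and so it never lies in $[0,1)$. The $\pi_k$ are therefore the binary digits of $j=\lfloor\xi/\Theta\rfloor$, stored at level $\sigma$. Also,
$$|2^{-b}j-1-t/\sigma|\le2^{-b}.$$
For a given ratio $t/\sigma$, the divisibility condition excludes exactly one shift.

The digits will only be used to choose index sets and scaling factors. To preserve zeros, the update (6) must use the real data. The next lemma performs it exactly, up to a common factor.

**Lemma 3.5** *There is a program of polynomial length with the following property. It receives any $(\gamma,y)\in\mathbb R^{m+1}$ and disjoint sets $D',E'$ stored at level $\sigma=\|(\gamma,y)\|_\infty$. It returns $\omega$ times the vector (6), where $\omega$ depends only on the sets and $|\omega-1|\le\varepsilon/(4(s+1))$.*

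*Proof* For an index set $J_0$, let $Y$ be the diagonal matrix of its indicator vector, and put
$$Z=\begin{pmatrix}H&-A^\top Y\\YA&\mathrm{Id}-Y\end{pmatrix},\qquad\det Z=\det H\cdot\det(A_{J_0}H^{-1}A_{J_0}^\top).$$
The determinant is zero if the rows in $J_0$ are dependent. Suppose that they are independent. By (A1), $x^\top H^{-1}x\ge\|x\|^2/\nu$. The matrices $H$ and $A_{J_0}H^{-1}A_{J_0}^\top$ are then positive definite with moduli at least $1/\nu$ and $1/(\nu\kappa^2)$. Therefore
$$\det Z\ge(\kappa\nu)^{-2m}. \tag{11}$$
All entries of $Z$ have absolute value at most $1$, so polynomially many digits distinguish the two cases. Using (P1), we can thus choose greedily a row basis $J_0$ of any stored set $J$. For this choice, the upper left block of $Z^{-1}$ is $S_J$. The entries of $(\det Z)S_J$ are therefore cofactors of $Z$. Replacing $H$ by $\mathrm{Id}$ gives the same statements for $Q_J$.

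We use the following theorem of Mahajan and Vinay [15]. For each $k$, one can construct in time polynomial in $k$ an acyclic directed graph, with edges labelled by $\pm1$ or by entries of a variable $k\times k$ matrix, such that the determinant is the sum of the label products over all source–sink paths.

Place a real number $t$ at the source. At each later vertex, form the sum of the preceding values multiplied by the edge labels. The sink then holds $t$ times the determinant. Each entry of $Z$ is one of two constants selected by a stored bit, so (P2) implements all these multiplications. This applies to $\det Z$ and to every cofactor.

Let $\Delta$ and $\Delta'$ be the determinants associated with $S_{I'}$ and $Q_{E'}$. We can now compute exactly
$$\Delta'\big(\Delta\gamma-\ell^\top(\Delta S_{I'})y\big),\qquad(\Delta'Q_{E'})\big(\Delta y-H(\Delta S_{I'})y\big).$$
This is $\Delta\Delta'$ times (6). By (11), (P1) also provides a dyadic number $d$ of polynomial length with $|d\Delta\Delta'-1|\le\varepsilon/(4(s+1))$. Multiply by $d$ using (P2).

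Every number to which (P2) is applied is a linear function of $(\gamma,y)$ with coefficients bounded by $2^{\mathrm{poly}(L)}$. One constant $\Gamma=2^{\mathrm{poly}(L)}$ therefore suffices throughout. $\square$

We can now prove the central result.

**Theorem 3.1** *Under Assumption 2.1, there is a program $\varphi$ of length polynomial in $m$, $s$ and $\log(\kappa\nu/\varepsilon)$ such that*
$$\big|\varphi(c,z)-\big(c-\ell^\top v_{\mathcal K}(z)\big)\big|\le\varepsilon\,\big|c-\ell^\top v_{\mathcal K}(z)\big|\qquad\forall(c,z)\in\mathbb R^{m+1}. \tag{12}$$
*Its constants are entries of $A,H,\ell$ and dyadic numbers of polynomial length. Its instruction list can be produced deterministically in polynomial time from $\kappa,\nu,\varepsilon$ and polynomially many digits of $A$ and $H$.*

*Proof* Put $\Theta=2m(s+1)+1$. For each shift $\theta$ we build a program $\varphi_\theta$.

First apply Lemma 3.5 to $(c,z)$ and the pair $(\emptyset,\emptyset)$. By (5), this gives a positive multiple of the reduced data of that pair. The program keeps a current vector in $\mathbb R^{m+1}$ and a current pair, stored at the level given by the maximum norm of that vector. It performs $s$ rounds of the following steps.

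1. Read the digits of the last $m$ components by (P3), with shift $\theta$.
2. Run the algorithm of Lemma 3.4 by (P1) to obtain a new pair.
3. Update the vector by Lemma 3.5, and move the new pair to the new level by (P2).

The output $\varphi_\theta$ is the first component of the final vector.

Fix $(c,z)$. Call $\theta$ *bad* if (P3) excludes it for some ratio $y_j/\|(\gamma,y)\|_\infty$ belonging to an admissible pair with nonzero reduced data. At most $m(s+1)$ shifts are bad.

Let $\theta$ be any other shift. The ratios are unaffected by positive scaling. Hence Lemmas 3.2(4), 3.4 and 3.5 show by induction that, until the vector vanishes, the current pair is admissible and the current vector is a positive multiple of its reduced data. If the vector vanishes, then $f(c,z)=0$ by Lemma 3.2(1). All later values are then zero, and $\varphi_\theta(c,z)=0$.

Suppose that the vector never vanishes. If one round leaves the pair unchanged, all later rounds read the same digits and also leave it unchanged. The final pair then satisfies (8). If every round enlarges the pair, then finally $U=\emptyset$. In that case $y=0$ by Lemma 3.2(2), and (8) holds again. Lemma 3.2(1) now gives $|f-\gamma|\le\varepsilon|\gamma|/4$, and so
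$$|\gamma|\le\tfrac43|f|,\qquad|f-\gamma|\le\tfrac\varepsilon3|f|.$$
The output is $\Omega\gamma$, where $\Omega$ is a product of $s+1$ factors from Lemma 3.5. Thus $|\Omega-1|\le\exp(\varepsilon/4)-1\le\varepsilon/2$, and
$$|\varphi_\theta(c,z)-f|\le\tfrac\varepsilon2\cdot\tfrac43|f|+\tfrac\varepsilon3|f|=\varepsilon|f|.$$

For every input, more than half of the $\Theta$ outputs therefore lie in $[f-\varepsilon|f|,f+\varepsilon|f|]$. So does their median, which we take as $\varphi$. Sorting requires $O(\Theta^2)$ minima and maxima. The assertions on length, constants and construction time follow from the steps above. $\square$

By scaling, the theorem applies to every $\ell$ and every positive definite $H$, provided that
$$\nu\ge\nu(H):=\|H\|/\lambda_{\min}\big((H+H^\top)/2\big).$$

We turn to the GLCP. When $M^\top N$ is positive semi-definite and $x^*\in X^*$, we use the classical polyhedral description of the solution set. Put
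$$W=M^\top N+N^\top M,\qquad\psi(x)=F(x)^\top G(x^*)+F(x^*)^\top G(x).$$
Then
$$F(x)^\top G(x)=\tfrac12(x-x^*)^\top W(x-x^*)+\psi(x). \tag{13}$$
Both terms on the right are nonnegative if $F(x)\in\mathcal K$ and $G(x)\in\mathcal K^\circ$. It follows that $X^*=\{x\mid Tx+l\in\mathcal C^\circ\}$, where
$$Tx+l=\big(AF(x),\,G(x),\,W(x-x^*),\,-\psi(x)\big),\qquad\mathcal C=\mathbb R^s_+\times\mathcal K\times\mathbb R^n\times\mathbb R_+ .$$
Since $\mathcal C^\circ$ is polyhedral, Hoffman's theorem [13] gives $\chi>0$ with
$$\operatorname{dist}(x,X^*)\le\chi\operatorname{dist}(Tx+l,\mathcal C^\circ)\qquad\forall x. \tag{14}$$

**Theorem 3.2** *For every real polyhedral cone $\mathcal K$ and $0<\varepsilon<1$, there is a program $\Phi$ of length polynomial in $m$, $s$ and $\log(\kappa(A)/\varepsilon)$ such that*
$$|\Phi_j(v,u)-R_j(v,u)|\le\varepsilon|R_j(v,u)|\qquad\forall v,u\in\mathbb R^m,\quad j=1,\dots,m.$$
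*For arbitrary $M,N,p,q$, the GLCP is therefore equivalent to the multiplier-free equation*
$$\Phi(F(x),G(x))=0.$$
*If $M^\top N$ is positive semi-definite and $X^*\ne\emptyset$, there is also $\eta>0$ such that*
$$\operatorname{dist}(x,X^*)\le\eta\big\{\|\Phi(F(x),G(x))\|+(F(x)^\top G(x))_+\big\}\qquad\forall x\in\mathbb R^n. \tag{15}$$

*Proof* Apply Theorem 3.1 with $H=\mathrm{Id}$, $\ell=e_j$, $c=v_j$ and $z=v-u$. This proves the first two assertions.

For (15) we follow the argument of Mangasarian and Ren [16] for the orthant. Let $r=\|R(F(x),G(x))\|$ and $g=r+(F(x)^\top G(x))_+$. Since $(1-\varepsilon)r\le\|\Phi(F(x),G(x))\|$, it suffices to bound the distance by a multiple of $g$. The map $x\mapsto R(F(x),G(x))$ is piecewise affine. By Robinson's theorem [17], there are $\delta,c_1>0$ such that $\operatorname{dist}(x,X^*)\le c_1r$ whenever $r\le\delta$.

Let $r>\delta$. Moreau's decomposition gives $F-R\in\mathcal K$ and $G-R\in\mathcal K^\circ$. Hence
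$$\|(AF(x))_-\|\le\|A\|r,\qquad\operatorname{dist}(G(x),\mathcal K^\circ)\le r,\qquad\psi(x)\ge-c_2r.$$
By (13), $\psi(x)\le g$ and $\|W(x-x^*)\|\le c_3\sqrt g\le c_3g/\sqrt\delta$. Here $c_2$ and $c_3$ do not depend on $x$. Substitution in (14) finishes the proof. $\square$

Theorem 3.1 also permits us to approximate the error itself. The condition numbers then affect only the length of the residual, and only through their logarithms.

**Theorem 3.3** *Let $0<\varepsilon<1$.*

1. *Suppose that $m=n$ and $M^\top N$ is positive definite, and let $x^*(p,q)$ be the unique solution. One program with input $(x,p,q)$ returns every component of $x-x^*(p,q)$ with relative error at most $\varepsilon$. Its length is polynomial in $m$, $s$ and $\log(\kappa(A)\nu(NM^{-1})/\varepsilon)$.*
2. *Suppose that $M^\top N$ is positive semi-definite and $x^*\in X^*$, and let $T,\chi$ be as in (14). There is a program $\Psi$, with constants depending on the data and on $x^*$, such that*
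$$\|\Psi(x)-(x-\Pi_{X^*}x)\|\le\varepsilon\operatorname{dist}(x,X^*)\qquad\forall x\in\mathbb R^n.$$
*In particular,*
$$\frac{\|\Psi(x)\|}{1+\varepsilon}\le\operatorname{dist}(x,X^*)\le\frac{\|\Psi(x)\|}{1-\varepsilon}.$$
*Its length is polynomial in $n$, $m$, $s$ and $\log(\kappa(A)(2+\chi\|T\|)/\varepsilon)$.*

*Proof* (1) The matrix $M$ is invertible and $H=NM^{-1}$ is positive definite. With $z=Hp-q$, we have
$$x-x^*(p,q)=x+M^{-1}p-M^{-1}v_{\mathcal K}(z).$$
Apply Theorem 3.1 to each component.

(2) Put $\delta=\varepsilon^2/(2\chi^2)$. Let $\xi$ solve (2) over $\mathcal C$ with $H=TT^\top+\delta\,\mathrm{Id}$ and $z=-(Tx+l)$. Set $x'=x+T^\top\xi$, $\bar x=\Pi_{X^*}x$ and $d=\|x-\bar x\|$. Then
$$Tx'+l+\delta\xi\in\mathcal C^\circ,\qquad\xi^\top(Tx'+l)=-\delta\|\xi\|^2,\qquad\xi^\top(T\bar x+l)\ge0.$$
The last two relations give $(x'-x)^\top(\bar x-x')\ge\delta\|\xi\|^2$. Thus
$$d^2\ge\|\bar x-x'\|^2+\|x'-x\|^2+2\delta\|\xi\|^2. \tag{16}$$
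The first relation and (14) give $d\le\|x'-x\|+\chi\delta\|\xi\|$. By the Cauchy–Schwarz inequality,
$$d^2\le(1+\chi^2\delta/2)\big(\|x'-x\|^2+2\delta\|\xi\|^2\big).$$
Together with (16), this yields $\|\bar x-x'\|\le\varepsilon d/2$ and $\|x'-x\|\le d$.

The constraint matrix of $\mathcal C$ is block diagonal with condition number $\kappa(A)$, and $\nu(H)\le1+2\chi^2\|T\|^2/\varepsilon^2$. Use Theorem 3.1 to compute each component of $x-x'=-T^\top\xi$ with relative error $\varepsilon/2$. The resulting vector is the required $\Psi(x)$. $\square$

Three examples relate these results to earlier ones.

**Example 3.1** Lemma 3.2 of [4] describes $\mathcal K^\circ$ by linear equations and by as many inequalities as $\mathcal K$ has, assuming only that the inequality rows of $\mathcal K$ are independent. For $\mathcal K=\{v\in\mathbb R\mid v\ge0,\ v=0\}$, its formulas give $\mathbb R_+$, whereas $\mathcal K^\circ=\mathbb R$.

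No other choice of matrices repairs this. Let $\mathcal K$ be the cone of nonnegative $k\times k$ matrices whose row and column sums are all equal. Its inequality rows are independent, but it has $k!$ extreme rays, so $\mathcal K^\circ$ has $k!$ facets. On the other hand, $\log\kappa(A)$ is polynomial in $k$ by Cramer's rule. Theorem 3.2 thus gives a residual of polynomial length.

Next take $\mathcal K=\mathbb R_+$, $F(x)=x$ and $G(x)=1$. All hypotheses of Theorem 3.4 of [4] hold, and $X^*=\{0\}$. The residual in that theorem is $|\min\{x,1\}|$, which stays bounded as $x\to+\infty$. That theorem therefore fails as stated, and the product term in (15) cannot be omitted.

**Example 3.2** Theorem 3.1 cannot be extended to $\varepsilon=0$ with rational constants of polynomial length, even for rational cones. For $k\ge2$, let $c_1,\dots,c_{3k}$ list each of $1,2,4,\dots,2^{k-1}$ three times, and put
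$$\mathcal K=\Big\{v\in\mathbb R_+^{3k+1}\ \Big|\ v_0=\sum_{i\ge1}c_iv_i\Big\}.$$
Again $\log\kappa(A)$ is polynomial in $k$. For each nonempty $J\subseteq\{1,\dots,3k\}$, there is an open set on which $\Pi_{\mathcal K}$ is the projector onto the span of the face with support $\{0\}\cup J$. The $(0,0)$ entry of this projector is $1-1/(1+\sum_{i\in J}c_i^2)$. These denominators run through $2,\dots,4^k$.

In a program with rational constants, every slope becomes integral after multiplication by the product of the denominators of all its constants. This follows by induction over the instructions. For an exact program, that product is therefore divisible by $\operatorname{lcm}(1,\dots,4^k)$, which is at least $2^{4^k}$ [18]. Its constants have exponential total bit length. A similar divisibility argument appears in proof complexity [19].

**Example 3.3** Let the rows of $A$ be independent uniformly distributed unit vectors, with $m\ge2$. A row lies within $\vartheta$ of the span of a given set of at most $m-1$ other rows with probability at most $\vartheta\sqrt m$. There are at most $s2^s$ such events. If none occurs, then $\kappa(A)\le\sqrt m/\vartheta$. Taking $\vartheta=4^{-s}/(s\sqrt m)$ shows that $\kappa(A)\le ms4^s$ with probability at least $1-2^{-s}$. On this event, Theorem 3.2 gives a residual of length polynomial in $m$, $s$ and $\log(1/\varepsilon)$, although the data are almost surely irrational.

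We close the section by comparing hypotheses. The reformulation in Theorem 3.2 requires neither monotonicity nor a rank condition on the cone. The bound (15) and Theorem 3.3(2) require only monotonicity and solvability. They use no non-degenerate solution, no strictly feasible point and no rank condition on $M$ and $N$, and they contain no square root term. The programs in Theorems 3.2 and 3.3(1) are constructed without solving the GLCP, whereas Theorem 3.3(2) uses one solution.

## 4 Conclusions and Discussions

Every real polyhedral cone has a multiplier-free complementarity function built from linear combinations and maxima. It agrees with the natural residual to any prescribed relative accuracy. Its length is polynomial in the dimensions and in the logarithms of the condition number and the accuracy. For solvable monotone problems, the construction also gives global error bounds, including one with constant arbitrarily close to $1$ once a solution is known.

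The programs contain a Boolean simulation of a convex quadratic programming algorithm, so the polynomial is large and we make no claim of practical efficiency. We have also not removed the dependence on $\log\kappa(A)$. Doing so would allow one, after preprocessing any real matrix $A$, to decide the solvability of $A^\top\lambda=u$, $\lambda\ge0$ in a number of arithmetic operations polynomial in $m$ and $s$ alone. This is a non-uniform form of strongly polynomial linear programming.
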